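\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{informaltheorem}[theorem]{Informal Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sH}{\mathsf{H}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{The price of fine-grained experts:\\ Tight communication bounds for Mixture of Experts}
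\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Activating more and narrower experts makes a Mixture-of-Experts (MoE) layer exponentially more expressive at the same parameter count, but it increases the traffic between devices. We determine how much of this traffic is unavoidable. Consider a random layer in dimension $d$, with $k$ active experts and $\Theta(d)$ active neurons, spread over $P$ devices. Evaluating it on a token takes $\Theta(d\min\{k,\sqrt P\})$ bits. The lower bound holds for every balanced partition of the weights and every interactive protocol, with arbitrary compression and constant relative error. We find the optimal cost at every batch size, and we bound what a different router can save in terms of the number of expert configurations that it gives up.
\end{abstract}

\section{Introduction}

A Mixture-of-Experts layer contains $m$ expert networks and applies $k$ of them to each token. The number $k$ is called the \textbf{granularity}. It can be increased without changing the total or active parameter count, by cutting the experts into narrower ones. Doing so lowers the loss of trained models \cite{Kra24}. Boix-Adser\`a and Rigollet \cite{BR25} gave a theoretical reason: expressivity is controlled by the number $\binom mk$ of configurations of active experts, which grows exponentially with $k$.

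This gain has a cost that parameter counts do not show. The experts of a large layer are stored on many devices, and the usual implementation sends each token to every device holding one of its active experts \cite{Lep21}. DeepSeek-V3, which activates 8 of 256 experts, limits this traffic by transmitting tokens in low precision and by confining each token to four nodes \cite{DS24}. Boix-Adser\`a and Rigollet name communication as a main caveat to their recommendation of higher granularity, and they pose the design of better protocols as an open problem.

Many protocols are conceivable. Experts can be grouped or split across devices, messages can be compressed jointly over a batch, and devices can interact to find out which parts of a token they need. This leads to our question:
\begin{center}
\textit{How much communication does granularity require, under the best possible protocol?}
\end{center}

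\paragraph{Our contribution} We answer this question up to constant factors for layers with random weights. Let $d$ be the embedding dimension, $w$ the width of an expert, $P$ the number of devices and $T$ the number of tokens in a batch.

\begin{informaltheorem}[Communication cost of granularity]\label{thm:informal}
Suppose that $kw=O(d)$, $w\ge\log_2m$, $d\ge Ck(\log m)^2$ and $P\le m$. Draw the router, the experts and the tokens from Gaussian distributions. Minimized over all balanced partitions of the weights among $P$ devices and all protocols, the number of bits per token needed to evaluate the layer to a small constant relative error is
\[
\Theta\Big(\min\Big\{\,kd,\ \ d+\sqrt{Pkwd},\ \ \frac{mwd}{T}\,\Big\}\Big).
\]
\end{informaltheorem}

The three terms are attained by the layouts in Table~\ref{tab:layouts}, which are versions of known ones. Our main result is the lower bound, which says that nothing improves on the best of the three by more than a constant factor. It has a strong form: a protocol that uses a small enough fraction of this budget is essentially no more accurate than replacing every expert by a constant vector.

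\begin{table}[h]
\centering
\begin{tabular}{l|l|c|c}
\textbf{Layout}&\textbf{What is sent}&\textbf{Cost per token}&\textbf{Optimal for}\\\hline
Whole experts&copies of the token&$d\min\{k,P\}$&$k\lesssim\sqrt P$, small $T$\\
Grid&token slices and activations&$d\sqrt P$&$k\gtrsim\sqrt P$, small $T$\\
Weight gathering&the weights&$mwd/T$&large $T$
\end{tabular}
\caption{Optimal layouts when $kw\asymp d$, with constant factors omitted. The boundary between small and large batches is $T\asymp mw/\min\{k,\sqrt P\}$.}\label{tab:layouts}
\end{table}

For small batches and $kw\asymp d$, our results have three consequences for design.
\begin{enumerate}
\item \emph{The price of granularity is linear up to $k\asymp\sqrt P$.} In this range, each active expert costs $\Theta(d)$ bits, although it depends on only $w\ll d$ linear features of the token.
\item \emph{Beyond $\sqrt P$, further granularity is free, but only if individual neurons are split across devices.} Every layout that keeps neurons whole needs $\Omega(d\min\{k,P\})$ bits. This includes all combinations of expert parallelism with the usual tensor parallelism \cite{Sho19}. For illustration, take $kw=d$, $k=P=256$, and uniform routing with $m\gg k$. Sending whole tokens moves about $324d$ numbers per token, while a $16\times16$ grid moves at most $64d$.
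\item \emph{A router can save communication only by giving up configurations.} If it spreads the tokens over $\binom mkD^{-k}$ configurations, then at small error the best it can do is roughly to replace $P$ by $P/D$. Thus the quantity that measures expressivity in \cite{BR25} also forces communication.
\end{enumerate}

\paragraph{Proof ingredients} The formal statements are Theorems~\ref{thm:upper}, \ref{thm:random} and~\ref{thm:general}. The lower bound controls how much of the variance of the output can be explained by one transmitted bit.

The starting point is that a short conversation leaves the covariances of two Gaussian inputs with large determinants. It follows that each bit explains only $O(1)$ of the variance of their inner product, however long the vectors are. We extend this to partial matrix products with bounded degrees, and we show that the variances explained by different devices add up exactly.

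To apply this to an arbitrary partition of the weights, we discard some of the scalar multiplications in the layer so that the rest have small degrees on every device. A counting argument shows that this is possible unless the router concentrates on few configurations. Finally, convexity of the routing regions lets us replace the dependent, nonlinear activations by independent Gaussians.

\subsection{Discussion and related work}

Expressivity results for granularity \cite{BR25,STGL26} do not account for communication. In the systems literature, communication volumes are computed for particular schemes, such as all-to-all and all-gather dispatch \cite{Liu26}, and are reduced by compressing activations \cite{LGRB26}. Two-dimensional and weight-gathered layouts were analyzed for dense layers by Pope et al.\ \cite{Pop23}, and a two-dimensional scheme for experts appears in \cite{YYXC26}. Our upper bound adapts the layouts of \cite{Pop23}. To our knowledge, no tight lower bound against arbitrary protocols was known for MoE layers. Latent and multi-head architectures \cite{Ela26,Cui26} reduce communication by making experts share input and output subspaces. Their experts are structured, so our lower bound does not apply to them. The cost of computing the router, which we do not charge for, is studied in \cite{WGB26}.

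The classical communication lower bounds for matrix products \cite{HK81,ITT04,ABGKR22} have the same square-root form as ours. They apply to algorithms that carry out the scalar products of the usual formula and transmit operands and partial sums, so they do not cover coding or approximation. Unconditional bounds for exact products are proved in \cite{GSV26}, and two-party information bounds over finite fields in \cite{CZ26}. The case $k=m$ of Theorem~\ref{thm:general} shows that the classical cost $d\sqrt P$ of applying a dense layer of width $d$ to one token is necessary for arbitrary lossy protocols.

Lemma~\ref{lem:inner} is a mean-square version of the bound of Hadar, Liu, Polyanskiy and Shayevitz on estimating correlations \cite{HLPS19}, which is closely related to the Gap-Hamming bound \cite{CR12}. We give a short direct proof. It uses a quantitative form of an observation that is central in \cite{BR25}: conditioning a Gaussian on a large set leaves a covariance of high rank.

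\section{Notation and preliminaries}\label{sec:prelim}

\paragraph{Notation} We write $[n]=\{1,\dots,n\}$ and $\mu=\cN(0,I_d)$, and $\mu|_U$ for $\mu$ conditioned on $U$. Logarithms and the Shannon entropy $\sH$ are in base $e$ unless marked otherwise. For a matrix, $\|\cdot\|$ is the operator norm. A \emph{Gaussian array} has independent $\cN(0,1)$ entries.

\paragraph{Mixture of Experts architecture} A \emph{router with $\cK$ cells} is a map $S:\R^d\to\binom{[m]}k$ that is constant on each cell of a partition of $\R^d$, up to a null set, into at most $\cK$ convex sets. The \emph{linear router} with vectors $r_1,\dots,r_m$ selects the $k$ largest scores $\langle r_j,x\rangle$. It has $\binom mk$ cells, also if biases are added. If a router first keeps up to $k$ groups of experts with the largest maximal scores, and then selects the top $k$ experts within them, then it has $m^{2k}$ cells.

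As in \cite{BR25}, the layer computes
\[
f(x)=\sum_{j\in S(x)}A_j\sigma(B_j^\top x),\qquad A_j,B_j\in\R^{d\times w}.
\]
The router is fixed. The entries of $A_j$ are $\cN(0,1)$, those of $B_j$ are $\cN(0,1/d)$, the tokens $x_1,\dots,x_T$ have law $\mu$, and all are independent. We write
\[
n=kw,\qquad N=mw,\qquad p=k/m
\]
for the number of active neurons, the number of neurons and the sparsity. The matrices $A,B\in\R^{d\times N}$ are the concatenations of the $A_j$ and of the $B_j$.

The activation $\sigma$ is any nonconstant $1$-Lipschitz function, and $v=\Var_{g\sim\cN(0,1)}\sigma(g)\in(0,1]$. We assume throughout that $m\ge2$ and that $n\le Ld$ for an arbitrary constant $L$. Constants $C,c>0$ may change from line to line. They depend only on $\sigma$, $L$ and the accuracy parameter $\delta$, when there is one.

\paragraph{Communication model} A \emph{placement} assigns each scalar entry of $A$ and $B$ to one of $P$ devices. Each device receives at most
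\[
M=16\,mwd/P
\]
entries, which is eight times the average. The placement may depend on the router, but it is chosen before the expert weights and tokens are drawn.

A \emph{host} holds the tokens, and all parties share random bits. A \emph{protocol} is a sequence of exchanges. In each one, the host chooses a device and sends it a nonempty binary string, and the device answers with a nonempty binary string. Each party acts on its own input, the shared randomness and the exchanges that it has taken part in. Computation and the number of exchanges are unrestricted. An exchange is charged the lengths of its two strings, plus $\lceil\log_2P\rceil$ bits for the address. The host decides when to stop, and outputs $\hat y_1,\dots,\hat y_T$. We define
\[
\mathrm{cost}=\frac1T\,\E[\text{total charge}],\qquad
\mathrm{error}=\frac1{ndT}\sum_{\tau=1}^T\E\|\hat y_\tau-f(x_\tau)\|^2 .
\]

\begin{remark}[Scope of the model]
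This is the coordinator model of multiparty communication \cite{PVZ12}. The host can relay messages between devices at a constant factor in cost. It can also act as a switch that multicasts or aggregates, since only traffic entering or leaving a device is charged.
\end{remark}

\begin{remark}[Scale of the error]
As $d\to\infty$, the output $0$ has error $\E\sigma(g)^2+o(1)$. Replacing every activation by $\E\sigma(g)$, which makes the experts constant, has error $v+o(1)$. Error $v$ therefore means a relative squared error of $1-1/\pi\approx68\%$ for ReLU, and of $100\%$ for odd activations.
\end{remark}

\section{Communication cost of granularity in MoE layers}

For $\Delta\ge1$, define
\[
\sR_\Delta=\min\Big\{kd,\ \ d+\sqrt{\frac{Pnd}{\Delta}},\ \ \frac{mwd}{\Delta T}\Big\},\qquad \sR=\sR_1 .
\]
The first two theorems together give Informal Theorem~\ref{thm:informal}.

\begin{theorem}[Upper bound; any router]\label{thm:upper}
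Suppose that $P\le m$ and $w\ge\log_2m$. For every router and every $\epsilon\in(0,1/2]$, there are a placement and a protocol with $\mathrm{cost}\le C\,\sR\log(1/\epsilon)$ and $\mathrm{error}\le\epsilon$.
\end{theorem}

\begin{theorem}[Lower bound; random router]\label{thm:random}
For every $\delta\in(0,1)$ there are $C,c>0$ with the following property. Let $d\ge Ck(\log m)^2$, and draw a linear router with independent vectors $r_j\sim\cN(0,I_d)$. With probability at least $1-\delta$ over the router, every placement and protocol with $\mathrm{cost}\le c\,\sR$ has $\mathrm{error}\ge v-\delta$.
\end{theorem}

Theorem~\ref{thm:random} follows from a bound for all routers. For $D\ge1$, call a configuration $s\in\binom{[m]}k$ \emph{$D$-rare} if $\P[S(x)=s]\le D^k/\binom mk$, and let
\[
\pi_D=\P_{x\sim\mu}[S(x)\text{ is $D$-rare}].
\]
For example, $\pi_D=1$ if the router is uniform on at least $\binom mkD^{-k}$ configurations.

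\begin{theorem}[Lower bound; any router]\label{thm:general}
For every $\delta\in(0,1)$ there are $C,c>0$ with the following property. Consider a router with $\cK$ cells, where $d\ge C(1+\log\cK)$. Let $D\ge1$, $\beta\in(0,1)$ and $\Delta=D^{1/\beta}$. Then every placement and protocol with $\mathrm{cost}\le c\,\sR_\Delta$ has
\[
\mathrm{error}\ge(1-\beta)\,\pi_D\,v-\delta .
\]
\end{theorem}

For small target errors we may take $\beta$ close to $1$, so that $\Delta$ is only a slightly higher power of $D$ than $D$ itself. This is close to what routers can achieve. A router that uses only $m/D$ experts still has at least $\binom mk(eD)^{-k}$ configurations available. Its experts fit on $P/D$ devices, and Theorem~\ref{thm:upper} then gives cost $O(\sR_D)$ at constant error.

The separation in \cite{BR25} is against layers with fewer than about $\binom mk^{0.99}$ configurations. The next corollary shows that a router with this advantage pays nearly the full price.

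\begin{corollary}[Expressivity forces communication]\label{cor:dichotomy}
For every $\delta\in(0,1)$ and every router with $d\ge C(1+\log\cK)$, at least one of the following holds.
\begin{enumerate}[(a)]
\item On a $1-\delta$ fraction of tokens, $f$ equals a granularity-one layer, with general routing, that has the same active width and fewer than $\binom mk^{0.99}$ experts.
\item Every placement and protocol with $\mathrm{error}<\delta v/4$ has $\mathrm{cost}\ge c\,(k/m)^{0.02}\,\sR$.
\end{enumerate}
\end{corollary}
\begin{proof}
Let $D^k=\binom mk^{0.01}$, so that $D\le(em/k)^{0.01}$. Fewer than $\binom mk^{0.99}$ configurations fail to be $D$-rare. If $\pi_D\le\delta$, merge the experts of each such configuration into one expert to get (a). Otherwise apply Theorem~\ref{thm:general} with $\beta=1/2$ and accuracy $\delta v/4$, and use $\sR_\Delta\ge\sR/\Delta$.
\end{proof}

The same proof handles three variations of the model.

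\begin{theorem}[Variations on the placement]\label{thm:variants}
Theorem~\ref{thm:random} remains true after any one of the following changes.
\begin{enumerate}[(a)]
\item \emph{Whole neurons.} Each column of $A$ must be stored on a single device, and $\sR$ is replaced by $\min\{kd,\,Pd,\,mwd/T\}$.
\item \emph{Noisy copies.} Each weight is stored on between $1$ and $\nu$ devices of capacity $\nu M$. Each copy is perturbed by independent Gaussian noise, whose standard deviation is $\eta>0$ times that of the weight. The constants may depend on $\nu$ and $\eta$.
\item \emph{Tokens on the devices.} Each token $x_\tau$ is also known to a device $\iota(\tau)$ fixed in advance, the output $\hat y_\tau$ may also depend on the weights of that device, and $P\ge C$.
\end{enumerate}
\end{theorem}

The rest of this section proves Theorem~\ref{thm:general} in four stages: one inner product, one device, many devices, and the full layer. Two lemmas are deferred to Appendix~\ref{app:lower}. Theorem~\ref{thm:upper} is proved in Appendix~\ref{app:upper}, and Theorems~\ref{thm:random} and~\ref{thm:variants} in Appendix~\ref{app:random}.

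\subsection{Lower bound for one inner product}

In the following lemma, $\Pi$ stands for the transcript of a conversation between the holders of $X$ and $G$.

\begin{lemma}[Variance explained by a transcript]\label{lem:inner}
Let $X,G$ be independent standard Gaussian vectors. Let $\Pi$ be a discrete random variable of finite entropy such that $X$ and $G$ are independent given $\Pi$. Then $\bar X=\E[X\mid\Pi]$ satisfies, for every fixed matrix $K$,
\[
\E\|\bar X\|^2\le2\sH(\Pi)\qquad\text{and}\qquad \E(\bar X^\top KG)^2\le4\|K\|^2\,\sH(\Pi).
\]
\end{lemma}
\begin{proof}
After appending independent coordinates, both vectors have the same dimension $s$. Let $\Sigma_X,\Sigma_G$ be their covariance matrices given $\Pi$. Conditioning on $\Pi$ lowers differential entropy by at most $\sH(\Pi)$, and Gaussians maximize entropy at a given covariance. Hence
\[
\E\log\det\Sigma_X\ge-2\sH(\Pi),\qquad \E\log\det\Sigma_G\ge-2\sH(\Pi).
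\]
Every positive definite $s\times s$ matrix satisfies $\tr\Sigma\ge s+\log\det\Sigma$. This gives $\E\|\bar X\|^2=s-\E\tr\Sigma_X\le2\sH(\Pi)$.

For the second claim, assume $\|K\|\le1$. The left side is convex in $K$, and $K$ is a convex combination of orthogonal matrices, so we may take $K$ orthogonal. Replacing $G$ by $KG$, we may take $K=I$. Given $(\Pi,G)$, the vector $X$ has mean $\bar X$ and covariance $\Sigma_X$. Therefore
\[
s=\E\langle X,G\rangle^2=\E\langle\bar X,G\rangle^2+\E\,G^\top\Sigma_XG\ge\E\langle\bar X,G\rangle^2+\E\tr(\Sigma_X\Sigma_G).
\]
The trace inequality for $\Sigma_X^{1/2}\Sigma_G\Sigma_X^{1/2}$ shows that the last term is at least $s-4\sH(\Pi)$.
\end{proof}

\subsection{Lower bound for one device}

We index scalar multiplications by triples $(a,b,\tau)\in[d]\times[N]\times[T]$, consisting of an output coordinate, a neuron and a token. For a set $Q$ of triples, $X\in\R^{d\times N}$ and $G\in\R^{N\times T}$, define the partial product $Q[X,G]\in\R^{d\times T}$ by
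\[
Q[X,G]_{a\tau}=\sum_{b\,:\,(a,b,\tau)\in Q}X_{ab}G_{b\tau}.
\]

\begin{definition}
Let $\lambda\ge1$. A set $Q$ is \emph{$\lambda$-thin} if each pair $(a,b)$ occurs in at most $\lambda$ of its triples, and there is a partition $Q=Q'\sqcup Q''$ such that each pair $(a,\tau)$ occurs in at most $\lambda$ triples of $Q'$ and each pair $(b,\tau)$ occurs in at most $\lambda$ triples of $Q''$.
\end{definition}

The next lemma implies that explaining a constant fraction of the variance of a thin product takes $\Omega(|Q|/\lambda)$ bits.

\begin{lemma}[Thin products]\label{lem:one}
Let $X,G$ be Gaussian arrays that, together with $\Pi$, satisfy the hypotheses of Lemma~\ref{lem:inner}. If $Q$ is a fixed $\lambda$-thin set, then for all $\Lambda>0$,
\[
\E\|Q[\bar X,G]\|_F^2\le20\Lambda\,\sH(\Pi)+12\lambda|Q|/\Lambda .
\]
\end{lemma}
\begin{proof}
Suppose that a matrix $K$ has independent $\cN(0,1)$ entries in $e$ fixed positions, at most $\lambda$ per row and per column, and zeros elsewhere. By Wick's formula, $\E\tr[(K^\top K)^2]$ is the sum of the squared row counts, the squared column counts and $e$. It is thus at most $3\lambda e$. This bound adds over the blocks of a block-diagonal matrix, even when different blocks are dependent. Split the singular value decomposition of such a matrix as $K=K_0+K_1$, where $K_1$ contains the singular values above $\sqrt\Lambda$. Then
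\begin{equation}\label{eq:split}
\|K_0\|^2\le\Lambda,\qquad\E\|K_1\|_F^2\le3\lambda e/\Lambda .
\end{equation}
Note also that $\bar X=\E[X\mid\Pi,G]$. This lets us replace $\bar X$ by $X$ in the terms with $K_1$ below, by Jensen's inequality.

\emph{The set $Q'$.} View $\bar X$ as a vector and write $Q'[\bar X,G]=K\bar X$. The matrix $K$ depends only on $G$. It has one block for each $a$, whose $(\tau,b)$ entry is $G_{b\tau}$ if $(a,b,\tau)\in Q'$ and zero otherwise. So \eqref{eq:split} holds with $e=|Q'|$. The ranges of $K_0$ and $K_1$ are orthogonal, and Lemma~\ref{lem:inner} gives
\[
\E\|Q'[\bar X,G]\|_F^2\le\Lambda\E\|\bar X\|^2+\E\|K_1X\|^2\le2\Lambda\sH(\Pi)+3\lambda|Q'|/\Lambda .
\]

\emph{The set $Q''$.} We use a random linear test, as is done over finite fields in \cite{CZ26}. Let $u\in\R^{d\times T}$ be a Gaussian array independent of everything else. View $\bar X$ and $G$ as vectors and write $\langle u,Q''[\bar X,G]\rangle=\bar X^\top KG$. Now $K$ depends only on $u$. It has one block for each $b$, whose $(a,\tau)$ entry is $u_{a\tau}$ if $(a,b,\tau)\in Q''$ and zero otherwise. So \eqref{eq:split} holds with $e=|Q''|$. Applying Lemma~\ref{lem:inner} for each fixed $u$,
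\begin{align*}
\E\|Q''[\bar X,G]\|_F^2=\E(\bar X^\top KG)^2&\le2\E(\bar X^\top K_0G)^2+2\E(X^\top K_1G)^2\\
&\le8\Lambda\sH(\Pi)+6\lambda|Q''|/\Lambda .
\end{align*}
The quantity in the lemma is at most twice the sum of the two bounds.
\end{proof}

\subsection{Lower bound for many devices}

The triangle inequality would lose a factor of up to $P$ when we sum over devices. We avoid this loss by showing that the host's estimates of their contributions are orthogonal.

\begin{lemma}[Explained variances add]\label{lem:many}
Suppose that the devices hold independent Gaussian arrays $X^1,\dots,X^P\in\R^{d\times N}$. Suppose that the host holds a pair $(x,G)$ independent of them, where $G\in\R^{N\times T}$ is a Gaussian array. Let $\Pi$ be the transcript of a deterministic protocol with expected total charge $\Gamma<\infty$. For fixed $\lambda$-thin sets $Q_1,\dots,Q_P$ and all $\Lambda>0$,
\[
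\E\Big\|\E\Big[\sum_iQ_i[X^i,G]\ \Big|\ x,G,\Pi\Big]\Big\|_F^2\le20\Lambda(1+3\Gamma)+\frac{12\lambda}\Lambda\sum_i|Q_i| .
\]
\end{lemma}
\begin{proof}
Let $\Pi_i$ be the sequence of strings exchanged with device $i$, and let $\cF$ be the $\sigma$-field generated by $(x,G,\Pi)$. A transcript $t$ occurs exactly when every party's input is consistent with it. Hence there are sets $R_0(t)$ and $R_i(t_i)$ such that
\[
\{\Pi=t\}=\{(x,G)\in R_0(t)\}\cap\bigcap_i\{X^i\in R_i(t_i)\}.
\]
Given $\cF$, the arrays $X^i$ are therefore independent, and the law of $X^i$ depends only on $\Pi_i$. In particular, $X^i$ and $G$ are independent given $\Pi_i$.

Put $V^i=Q_i[X^i,G]$ and $\bar V^i=\E[V^i\mid\cF]=Q_i[\E[X^i\mid\Pi_i],G]$. For $i\ne i'$, conditional independence gives
\[
\E\langle\bar V^i,\bar V^{i'}\rangle=\E\langle V^i,V^{i'}\rangle=0 .
\]
So the left side in the lemma equals $\sum_i\E\|\bar V^i\|_F^2$, and Lemma~\ref{lem:one} applies to each term with the transcript $\Pi_i$.

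It remains to show that $\sum_i\sH(\Pi_i)\le1+3\Gamma$. There are $2^{2l-1}$ sequences of nonempty binary strings of total length $l\ge1$. Give each of them probability $8^{-l}/P$, and give the empty sequence the remaining probability $1-1/(2P)$. Entropy is at most the cross-entropy with this distribution, so
\[
\sH(\Pi_i)\le1/P+\P[\Pi_i\text{ is nonempty}]\log P+3\,\E[\text{total length of }\Pi_i].
\]
Summing over $i$ finishes the proof.
\end{proof}

\subsection{Lower bound for the MoE layer}\label{sec:mainproof}

Two things separate Lemma~\ref{lem:many} from our problem. The multiplications that involve a given device need not form a thin set, and the activations are not a Gaussian array. The next two lemmas deal with these in turn.

Call $(a,b,\tau)$ \emph{active} if neuron $b$ belongs to an expert in $S(x_\tau)$. There are exactly
\[
W=ndT
\]
active triples. Let $E_i\subseteq[d]\times[N]$ be the set of entries of $A$ stored on device $i$. For a set $Q$ of triples, write $Q_i=\{(a,b,\tau)\in Q:(a,b)\in E_i\}$.

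\begin{lemma}[Thinning a placement]\label{lem:thin}
Let $\delta,\beta\in(0,1)$, $D\ge1$ and $\Delta=D^{1/\beta}$. For every router and placement, there are a number $\lambda\le Cnd/\sR_\Delta$ and a set $Q$ of active triples, determined by $S(x_1),\dots,S(x_T)$, such that every $Q_i$ is $\lambda$-thin and
\[
\E|Q|\ge\big((1-\beta)\pi_D-4\delta\big)W .
\]
\end{lemma}

To see where $\lambda$ comes from, suppose that routing is uniform. A device has at most $M/\ell$ rows in which it holds more than $\ell$ entries. In each of its other rows, a token typically activates $O(w+p\ell)$ entries. Each weight is used by about $pT$ tokens. The best choice of $\ell$ gives $\lambda\asymp w+\sqrt{pM}+pT$, and these three terms correspond to the three layouts.

\begin{lemma}[Activations on a convex cell]\label{lem:gauss}
Let $U\subseteq\R^d$ be convex with $\mu(U)>0$, and let $x\sim\mu|_U$.
\begin{enumerate}[(a)]
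\item If $F:\R^d\to\R^n$ is $\kappa$-Lipschitz, then $x$ can be coupled with $G\sim\cN(0,I_n)$ so that $F(x)-\E F(x)=2\kappa\,\E[G\mid x]$.
\item Let $s(u)$ be the standard deviation of $\sigma(\langle u,x\rangle)$. Then
\[
\E_{u\sim\cN(0,I_d/d)}(s(u)-\sqrt v)^2\le\frac4d\Big(1+\log\frac1{\mu(U)}\Big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
We construct a random matrix $V$ that is strongly correlated with the correct output and nearly orthogonal to everything that the host knows. In this proof, $\|V\|_2^2=\E\|V\|_F^2$ and $x=(x_1,\dots,x_T)$.

Let $\cZ$ consist of the matrix $B$, the shared randomness and the routing cell of every token. Define $H\in\R^{N\times T}$ by $H_{b\tau}=\sigma(\langle B_{\cdot b},x_\tau\rangle)$ if neuron $b$ is active on $x_\tau$, and $H_{b\tau}=0$ otherwise. The correct output is $Y=AH$, and $\|Y\|_2^2\le CW$.

\emph{Construction of $V$.} Take $Q$ and $\lambda$ from Lemma~\ref{lem:thin}. Every set of active triples is $nT$-thin, so we may also assume that $\lambda\le nT=W/d$. Put $\kappa=2+\sqrt L$. For each token, the $d\times n$ matrix of active columns of $B$ has norm at most $\kappa$, except with probability $e^{-d/2}$ \cite[Theorem II.13]{DS01}. Delete from $Q$ all triples of the tokens for which this fails. The resulting set is determined by $\cZ$. Let
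\[
V=Q[A,\,H-\E[H\mid\cZ]].
\]

\emph{Correlation with $Y$.} Let $s_{b\tau}^2=\Var(H_{b\tau}\mid\cZ)$. Since $A$ is a Gaussian array independent of $(\cZ,x)$,
\[
\E\langle Y,V\rangle=\|V\|_2^2=\E\sum_{(a,b,\tau)\in Q}s_{b\tau}^2 .
\]
The cell of a token has entropy at most $\log\cK$ and is independent of $B$. So Lemma~\ref{lem:gauss}(b) bounds the expected average of $(s_{b\tau}-\sqrt v)^2$ over active triples by $\zeta^2:=4(1+\log\cK)/d$. Using $s^2\ge v-2|s-\sqrt v|$ and Cauchy--Schwarz,
\begin{equation}\label{eq:large}
\|V\|_2^2\ge v\,\E|Q|-2\zeta W\ge\big((1-\beta)\pi_Dv-4\delta-e^{-d/2}-2\zeta\big)W .
\end{equation}

\emph{What the host knows about $V$.} Let $\cP$ denote conditional expectation given $(\cZ,x,\Pi)$. Fix a value of $\cZ$. The tokens are now independent, each with law $\mu|_U$ for its cell $U$. For every token that was not deleted, the vector of active entries of $H_{\cdot\tau}$ is a $\kappa$-Lipschitz function of $x_\tau$. Apply Lemma~\ref{lem:gauss}(a) to each such token independently, and fill all remaining positions with fresh Gaussians. We obtain a Gaussian array $G\in\R^{N\times T}$, with $(x,G)$ independent of $A$, such that
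\[
V=2\kappa\,\E\big[Q[A,G]\ \big|\ x,A\big].
\]
The transcript is a function of $(x,A)$. By the tower property and Jensen's inequality, still with $\cZ$ fixed,
\begin{equation}\label{eq:reduce}
\E\|\cP V\|_F^2\le4\kappa^2\,\E\big\|\E\big[Q[A,G]\ \big|\ x,G,\Pi\big]\big\|_F^2 .
\end{equation}
Let $X^i$ agree with $A$ on $E_i$, and elsewhere consist of fresh Gaussians that the protocol ignores. The $X^i$ are independent, and $Q[A,G]=\sum_iQ_i[X^i,G]$. We apply Lemma~\ref{lem:many} and then average over $\cZ$, which gives
\[
\|\cP V\|_2^2\le4\kappa^2\big(20\Lambda(1+3T\cdot\mathrm{cost})+12\lambda W/\Lambda\big).
\]
If $\mathrm{cost}\le c\,\sR_\Delta$, then $\lambda T\cdot\mathrm{cost}\le C_1cW$, where $C_1$ does not depend on $c$. If $d\ge1/c$, then also $\lambda\le cW$. The choice $\Lambda=\lambda/\sqrt c$ yields
\begin{equation}\label{eq:small}
\|\cP V\|_2^2\le C_2\sqrt c\,W ,
\end{equation}
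where $C_2$ does not depend on $c$.

\emph{Conclusion.} The host's output is a function of $(\cZ,x,\Pi)$, and $\cP$ is an orthogonal projection. Therefore
\[
W\cdot\mathrm{error}\ge\|Y-\cP Y\|_2^2\ge2\E\langle Y-\cP Y,V\rangle-\|V\|_2^2\ge\|V\|_2^2-2\|Y\|_2\|\cP V\|_2 .
\]
Insert \eqref{eq:large} and \eqref{eq:small}. Taking $c$ small, and then the constant in $d\ge C(1+\log\cK)$ large, we get $\mathrm{error}\ge(1-\beta)\pi_Dv-5\delta$. Replacing $\delta$ by $\delta/5$ proves the theorem.
\end{proof}

\section{Limitations and future directions}

We have determined, up to constant factors, the communication needed to evaluate a random MoE layer to constant accuracy. Our constants are not optimized, and we have not shown that the factor $\log(1/\epsilon)$ in Theorem~\ref{thm:upper} is necessary. We measure total traffic. Latency, working memory and the balance of computation are not modeled. This makes the lower bound stronger, but it makes weight gathering look cheaper than it would be in a real system with large batches.

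Like \cite{BR25}, we give equal weight to the active experts, and we do not treat softmax gates or gated activations. Our lower bound also uses the independence of the expert weights. Trained experts may share structure that a protocol could exploit, and it would be useful to measure how much.

Finally, our devices store the weights themselves, and Theorem~\ref{thm:variants}(b) allows copies only when they are perturbed independently. We do not know whether the same bound holds for exact overlapping copies, or for memories that contain arbitrary precomputed functions of the weights.

\appendix

\section{Proof for the upper bound, Theorem~\ref{thm:upper}}\label{app:upper}

To send a real number $z$ \emph{at scale $s$}, round it at random and without bias to one of the two nearest multiples of $s\sqrt\epsilon$, and send the resulting integer with a prefix code of logarithmic length. The rounding variance is at most $\epsilon s^2/4$, and the length is at most $C(\log(1/\epsilon)+z^2/s^2)$.

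\paragraph{The grid layout} Let $1\le q_1\le\min\{P,d\}$ be an integer and let $q_2=\lfloor P/q_1\rfloor\le m$. Divide $[d]$ into $q_1$ nearly equal slices $I$, and divide $[m]$ into $q_2$ nearly equal groups $J$. Device $(I,J)$ stores the rows in $I$ of $A_j$ and $B_j$ for all $j\in J$. It holds at most $2w(2d/q_1)(2m/q_2)\le M$ entries, because $q_1q_2\ge P/2$.

For each token $x$, the host makes two exchanges with every device $(I,J)$ whose group contains an active expert.
\begin{enumerate}
\item The host sends the names of the active experts in $J$, and the slice $\tilde x_I$ of the token rounded at scale $1$. For each active neuron $b$ in its group, the device returns $\sum_{a\in I}B_{ab}\tilde x_a$ at scale $\sqrt{|I|/d}$.
\item The host sums over slices and applies $\sigma$. It sends each device the activations $\tilde h_b$ of its group, rounded at scale $1$. For each $a\in I$, the device returns $\sum_bA_{ab}\tilde h_b$ at scale $\sqrt{n_J}$, where $n_J$ is the number of active neurons in the group. The host sums over groups.
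\end{enumerate}
Each of the first three roundings adds at most $\epsilon/4$ to the mean squared error of an activation. These errors are independent of $A$, so they contribute at most $3\epsilon n/4$ to each output coordinate. The last rounding contributes at most $\epsilon n/4$. Hence $\mathrm{error}\le\epsilon$.

At most $2d\min\{k,q_2\}+2q_1n$ numbers are sent per token, and the expected sum of $z^2/s^2$ over them is at most $C$ times this bound. Names and addresses take $O(q_1k\log m)=O(q_1n)$ bits. So
\[
\mathrm{cost}\le C\big(d\min\{k,q_2\}+q_1n\big)\log(1/\epsilon).
\]
The choice $q_1=1$ keeps experts whole and gives cost $Cd\min\{k,P\}\log(1/\epsilon)$, since $n\le Ld$. This covers the case $\sR=kd$.

If $\sR=d+\sqrt{Pnd}$, then $\sqrt{Pnd}\le kd$, and so $\sqrt{Pd/n}\le d/w$. We may therefore choose $q_1=\min\{P,\lceil\sqrt{Pd/n}\rceil\}$. Then $dq_2\le d+\sqrt{Pnd}$ and $q_1n\le Ld+\sqrt{Pnd}$, as required.

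\paragraph{Weight gathering} If $\sR=mwd/T$, each device sends all its weights to the host once, those of $A$ at scale $1$ and those of $B$ at scale $d^{-1/2}$. The host evaluates the rounded layer. The expected total charge is at most $Cmwd\log(1/\epsilon)$. Rounding $B$ changes each activation by at most $\epsilon/4$ in mean square, and rounding $A$ adds at most $C\epsilon n$ to the mean squared error of each output coordinate. So the error is at most $C\epsilon$, and rescaling $\epsilon$ finishes the proof. \qed

\section{Lemmas for the general lower bound, Theorem~\ref{thm:general}}\label{app:lower}

\subsection{Every placement can be thinned}\label{app:thin}

\begin{proof}[Proof of Lemma~\ref{lem:thin}]
For later use, we allow each entry to belong to at most $\nu$ of the sets $E_i$, with $|E_i|\le\nu M$ and with constants depending on $\nu$. The lemma is the case $\nu=1$. We may assume that $\beta+2\delta<1$, since otherwise $Q=\emptyset$ works. For a constant $c_0\le\delta/2$ chosen below, set
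\[
\phi=\frac{c_0}\Delta,\qquad\ell=\max\Big\{\frac{\phi w}{\delta p},\sqrt{\frac{\phi M}p}\Big\},\qquad q=\frac{\phi N}{2\ell}\le\frac{\delta k}2 .
\]

\emph{Construction of $Q$.} Call expert $j$ \emph{popular} if $\P[j\in S(x)]>p/\phi$. These probabilities sum to $pm$ over all experts, so at most $\phi m$ experts are popular.

Fix a row $a$. Its \emph{blocks} are the sets $\{b:(a,b)\in E_i\}$ for $i\in[P]$. A block is \emph{short} if it has size at most $\ell$, and \emph{long} otherwise. Pack the short blocks greedily into \emph{bins}, so that the sizes in each bin sum to at most $2\ell$, and to more than $\ell$ in all bins but one. There are at most $\nu N/\ell+1$ bins. A bin is \emph{crowded} for a configuration if its blocks contain more than $\nu n/q$ active neurons, counted with multiplicity. At most $q$ bins of the row are crowded.

Let $Q$ consist of the active triples $(a,b,\tau)$ for which none of the following holds:
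\begin{enumerate}[(i)]
\item the expert containing $b$ is popular;
\item $b$ lies in a bin of row $a$ that is crowded for $S(x_\tau)$;
\item the expert containing $b$ is not popular, and is active on more than $pT/(\delta\phi)$ other tokens.
\end{enumerate}

\emph{Thinness.} Split $Q_i$ into the triples $Q_i'$ from short blocks of device $i$ and the triples $Q_i''$ from its long blocks. By (ii), each pair $(a,\tau)$ occurs in at most $\nu n/q=2\nu p\ell/\phi$ triples of $Q_i'$. The device has at most $\nu M/\ell$ long blocks, so each pair $(b,\tau)$ occurs in at most $\nu M/\ell$ triples of $Q''_i$. Both bounds are at most $C(w+\sqrt{\Delta pM})$. Alternatively, the split $Q_i'=Q_i$ gives the bound $n$. By (i) and (iii), each pair $(a,b)$ occurs at most $1+pT/(\delta\phi)$ times. Since $pM=16nd/P$, every $Q_i$ is $\lambda$-thin for
\[
\lambda=C\Big(w+\min\big\{n,\sqrt{\Delta nd/P}\big\}+\Delta pT\Big).
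\]
Each of the three terms in parentheses is at most $2nd$ divided by the corresponding term of $\sR_\Delta$. So $\lambda\le Cnd/\sR_\Delta$.

\emph{Size.} Fix a row $a$. Call a configuration \emph{bad} if (i) and (ii) remove more than $(\beta+2\delta)n$ of its active neurons in this row. We first bound the fraction of all $\binom mk$ configurations that are bad.

The number of families of at most $q$ bins is at most $(3e\nu/\phi)^{\delta k/2}$. Indeed, if $q<1$, only the empty family occurs. If $q\ge1$, there are at most $2\nu q/\phi+1\le3\nu q/\phi$ bins, and the bound $\sum_{i\le q}\binom zi\le(ez'/q)^q$, valid for $z'\ge\max\{z,q\}$, gives $(3e\nu/\phi)^q$.

Fix one family, and let $J\subseteq[N]$ contain the neurons in its bins and the neurons of popular experts. Then $|J|\le2\ell q+\phi N=2\phi N$. Call an expert \emph{rich} if more than $\delta w$ of its neurons lie in $J$. At most a $2\phi/\delta$ fraction of the experts are rich. A configuration with more than $(\beta+2\delta)n$ active neurons in $J$ contains more than $(\beta+\delta)k$ rich experts. List a uniformly random configuration in random order, and take a union bound over the set of positions of its rich experts. This shows that the event has probability at most
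\[
2^k(2\phi/\delta)^{(\beta+\delta)k}\le(4/\delta)^k\phi^{(\beta+\delta)k}.
\]
Summing over families, the fraction of bad configurations is at most $(12e\nu\,\phi^{\beta+\delta/2}/\delta)^k$.

Each $D$-rare configuration has probability at most $D^k/\binom mk$. Since $D\phi^\beta\le1$ and $\phi\le c_0$,
\[
\P[S(x)\text{ is $D$-rare and bad}]\le\big(12e\nu\,c_0^{\delta/2}/\delta\big)^k\le\delta
\]
when $c_0$ is small enough in terms of $\delta$ and $\nu$. So $S(x_\tau)$ is not bad with probability at least $\pi_D-\delta$. By Markov's inequality and independence of the tokens, (iii) removes a given active triple with probability at most $\delta$. For each pair $(a,\tau)$, the expected number of triples in $Q$ is therefore at least
\[
\big((\pi_D-\delta)(1-\beta-2\delta)-\delta\big)n\ge\big((1-\beta)\pi_D-4\delta\big)n .\qedhere
\]
\end{proof}

\subsection{Activations can be replaced by Gaussians}

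We use four classical results. Here $g,g'\sim\mu$ are independent.
\begin{enumerate}
\item (Caffarelli \cite{Caf00}.) If $U$ is convex and $\mu(U)>0$, there is a $1$-Lipschitz map $\Phi$ with $\Phi(g)\sim\mu|_U$.
\item (Maurey and Pisier \cite[Theorem 2.2]{Pis86}.) If $\Psi:\R^d\to\R^n$ is Lipschitz with Jacobian $\nabla\Psi$, and $\varphi$ is convex, then $\E\varphi(\Psi(g)-\E\Psi(g))\le\E\varphi(\frac\pi2\nabla\Psi(g)g')$.
\item (Strassen \cite{Str65}.) If integrable random vectors satisfy $\E\varphi(Z)\le\E\varphi(Z')$ for all convex $\varphi$, then they can be coupled so that $\E[Z'\mid Z]=Z$.
\item (Talagrand \cite{Tal96}.) If $\mu(U)>0$, there is a coupling of $x\sim\mu|_U$ and $g\sim\mu$ with $\E\|x-g\|^2\le2\log(1/\mu(U))$.
\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
(a) Apply the second result to the $\kappa$-Lipschitz map $\Psi=F\circ\Phi$. Given $g$, the vector $\frac\pi2\nabla\Psi(g)g'$ is a centered Gaussian with covariance at most $4\kappa^2I_n$. Adding a conditionally independent centered Gaussian raises this covariance to $4\kappa^2I_n$, and can only increase the expectation of a convex function. So $Z=F(x)-\E F(x)$ satisfies $\E\varphi(Z)\le\E\varphi(2\kappa G)$ for all convex $\varphi$. Given $x$, draw $G$ from its conditional law given $Z$ in Strassen's coupling.

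(b) Use Talagrand's coupling. The variable $\sigma(\langle u,g\rangle/\|u\|)$ has standard deviation $\sqrt v$, and standard deviation is $1$-Lipschitz with respect to the $L^2$ norm. Therefore
\[
(s(u)-\sqrt v)^2\le2\,\E_{x,g}\langle u,x-g\rangle^2+2(\|u\|-1)^2 .
\]
The average of the first term over $u$ is at most $4\log(1/\mu(U))/d$. The average of the second is at most $2\E(\|u\|^2-1)^2=4/d$.
\end{proof}

\section{Proofs for random routers, Theorems~\ref{thm:random} and~\ref{thm:variants}}\label{app:random}

\subsection{Random routers use many configurations}

Gaussian routers were analyzed by a second-moment argument in \cite{BR25}. We need only an estimate up to a factor $e^{O(k)}$, which follows directly from hypercontractivity.

\begin{lemma}\label{lem:router}
If $d\ge k(\log m)^2$ and $D\ge e^2$, then a Gaussian linear router satisfies $\E[1-\pi_D]\le2e^2/D$.
\end{lemma}
\begin{proof}
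Write $\cK=\binom mk$. Let $x,x'$ be independent tokens, and let $\rho$ be the cosine of the angle between them. Given the tokens, the score vectors $z=(\langle r_j,x\rangle/\|x\|)_j$ and $z'=(\langle r_j,x'\rangle/\|x'\|)_j$ are $\rho$-correlated standard Gaussian vectors in $\R^m$. Gaussian hypercontractivity \cite[Chapter 11]{OD14} gives $\P[z\in\Omega,z'\in\Omega]\le\P[z\in\Omega]^{2/(1+|\rho|)}$ for every measurable $\Omega$. By symmetry, each configuration corresponds to a set of score vectors of probability $1/\cK$. So
\[
\P[S(x)=S(x')\mid x,x']\le\cK^{1-2/(1+|\rho|)}\le\cK^{-1+2|\rho|}.
\]
The variable $\rho$ is distributed as a coordinate of a uniform unit vector, so $\E e^{t|\rho|}\le2e^{t^2/(2d)}$. Since $\log\cK\le k\log m$,
\[
\E_r\sum_s\P_x[S(x)=s]^2\le\frac2\cK\exp\Big(\frac{2(\log\cK)^2}d\Big)\le\frac{2e^{2k}}\cK .
\]
Finally, $1-\pi_D\le\cK D^{-k}\sum_s\P_x[S(x)=s]^2$, whose expectation is at most $2(e^2/D)^k\le2e^2/D$.
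\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Take $D=2e^2/\delta^2$ and $\beta=\delta$. By Lemma~\ref{lem:router} and Markov's inequality, $\pi_D\ge1-\delta$ with probability at least $1-\delta$. The number $\Delta=D^{1/\beta}$ depends only on $\delta$, and $\sR_\Delta\ge\sR/\Delta$. So Theorem~\ref{thm:general} gives $\mathrm{error}\ge(1-\delta)^2v-\delta\ge v-3\delta$ whenever $\mathrm{cost}\le c\,\sR$. Now replace $\delta$ by $\delta/3$.
\end{proof}

\subsection{Variations on the placement}

\begin{proof}[Proof of Theorem~\ref{thm:variants}]
Choose $D$ and $\beta$ as above, so that $\Delta$ and $\phi$ are constants.

(a) A device holds at most $M/d$ columns of $A$. In Appendix~\ref{app:thin}, use $\ell=\max\{\phi w/(\delta p),\,M/d\}$. The size estimate is unchanged, since it used only $q\le\delta k/2$. There are now no long blocks, so we can take $\lambda=C(w+n/P+pT)$. This is at most $Cnd/\min\{kd,Pd,mwd/T\}$. The proof in Section~\ref{sec:mainproof} uses $\sR_\Delta$ only through $\lambda\le Cnd/\sR_\Delta$, so it gives the claim.

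(b) Lemma~\ref{lem:thin} was proved for general $\nu$. Include the noise on the copies of $B$ in $\cZ$. Write the copies of $A$ on device $i$ as $A_{ab}+\eta X^i_{ab}$ for $(a,b)\in E_i$, where the $X^i$ are independent Gaussian arrays. Construct $G$ independently of them. Then \eqref{eq:large} and \eqref{eq:reduce} hold as before. The centered variables
\[
A_{ab}-\frac1\eta\sum_{i\,:\,(a,b)\in E_i}X^i_{ab}
\]
are jointly Gaussian with the stored copies and uncorrelated with each of them. They are therefore independent of $(x,G,\Pi)$, and
\[
\E\big[Q[A,G]\ \big|\ x,G,\Pi\big]=\frac1\eta\,\E\Big[\sum_iQ_i[X^i,G]\ \Big|\ x,G,\Pi\Big].
\]
Conditioning the right side on $A$ as well can only increase its second moment. For each fixed $A$, Lemma~\ref{lem:many} applies to the inputs $X^i$, with $\sum_i|Q_i|\le\nu W$. Averaging gives \eqref{eq:small} with $C_2$ depending on $\nu$ and $\eta$, and the proof concludes as before.

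(c) Delete from $Q$ the triples $(a,b,\tau)$ with $(a,b)\in E_{\iota(\tau)}$. Popular experts have already been removed, so the expected number of deleted triples is at most $TMp/\phi=16W/(P\phi)$. This is at most $\delta W$ when $P\ge C$, and it weakens \eqref{eq:large} by at most $\delta W$.

In the proof of Lemma~\ref{lem:many}, the set $R_i$ now also depends on the tokens known to device $i$. The arrays $X^i$ are still independent given $(x,G,\Pi)$, and also given $(x,\Pi)$. The set $Q_i$ involves only the columns of $G$ that belong to other tokens. These columns form a Gaussian array independent of the tokens of device $i$. So Lemma~\ref{lem:one} applies to them conditionally on those tokens, and averaging gives the same bound as before.

Finally, let $\cP$ act on column $\tau$ by conditioning on $(\cZ,x,\Pi,X^{\iota(\tau)})$. This is still an orthogonal projection, and its range contains the output. Column $\tau$ of $V$ does not involve $X^{\iota(\tau)}$, so by conditional independence the extra conditioning does not change $\cP V$. Hence \eqref{eq:small} holds, and the proof concludes as before.
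\end{proof}

\begin{thebibliography}{ABGKR22}
\small
\bibitem[ABGKR22]{ABGKR22} H.~Al Daas, G.~Ballard, L.~Grigori, S.~Kumar and K.~Rouse. Tight memory-independent parallel matrix multiplication communication lower bounds. arXiv:2205.13407, 2022.
\bibitem[BR25]{BR25} E.~Boix-Adser\`a and P.~Rigollet. The power of fine-grained experts: Granularity boosts expressivity in Mixture of Experts. arXiv:2505.06839, 2025.
\bibitem[Caf00]{Caf00} L.~Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. \emph{Comm. Math. Phys.}, 214, 2000.
\bibitem[CR12]{CR12} A.~Chakrabarti and O.~Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. \emph{SIAM J. Comput.}, 41, 2012.
\bibitem[Cui26]{Cui26} C.~Cui, R.~Jackson, B.~J.~Herrera, A.~M.~T\'arano and H.~Kerner. Multi-Head LatentMoE and Head Parallel: Communication-efficient and deterministic MoE parallelism. arXiv:2602.04870, 2026.
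\bibitem[CZ26]{CZ26} X.~Cai and M.~Zhu. Information complexity of inner product and matrix multiplication via Shannon-to-min-entropy conversion. arXiv:2611.02684, 2026.
\bibitem[Dee24]{DS24} DeepSeek-AI. DeepSeek-V3 technical report. arXiv:2412.19437, 2024.
\bibitem[DS01]{DS01} K.~Davidson and S.~Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.
\bibitem[Ela26]{Ela26} V.~Elango et al. LatentMoE: Toward optimal accuracy per FLOP and parameter in Mixture of Experts. arXiv:2601.18089, 2026.
\bibitem[GSV26]{GSV26} C.~Gupta, J.~Suomela and H.~Vahidi. Rectangular matrix multiplication in the low-bandwidth model. arXiv:2606.04652, 2026.
\bibitem[HK81]{HK81} J.-W.~Hong and H.~T.~Kung. I/O complexity: The red-blue pebble game. \emph{STOC}, 1981.
\bibitem[HLPS19]{HLPS19} U.~Hadar, J.~Liu, Y.~Polyanskiy and O.~Shayevitz. Communication complexity of estimating correlations. \emph{STOC}, 2019.
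\bibitem[ITT04]{ITT04} D.~Irony, S.~Toledo and A.~Tiskin. Communication lower bounds for distributed-memory matrix multiplication. \emph{J. Parallel Distrib. Comput.}, 64, 2004.
\bibitem[Kra24]{Kra24} J.~Krajewski et al. Scaling laws for fine-grained mixture of experts. arXiv:2402.07871, 2024.
\bibitem[Lep21]{Lep21} D.~Lepikhin et al. GShard: Scaling giant models with conditional computation and automatic sharding. \emph{ICLR}, 2021.
\bibitem[LGRB26]{LGRB26} F.~Liu, J.~Gala, S.~Reddy and D.~Bahdanau. Communicate the change: Efficient expert parallelism via activation compression. arXiv:2611.22215, 2026.
\bibitem[Liu26]{Liu26} X.~Liu et al. FacetMoE: Rethinking MoE training for fine-grained experts. arXiv:2612.12992, 2026.
\bibitem[O'D14]{OD14} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem[Pis86]{Pis86} G.~Pisier. Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Math.\ 1206, 1986.
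\bibitem[Pop23]{Pop23} R.~Pope et al. Efficiently scaling transformer inference. \emph{MLSys}, 2023.
\bibitem[PVZ12]{PVZ12} J.~Phillips, E.~Verbin and Q.~Zhang. Lower bounds for number-in-hand multiparty communication complexity, made easy. \emph{SODA}, 2012.
\bibitem[Sho19]{Sho19} M.~Shoeybi et al. Megatron-LM: Training multi-billion parameter language models using model parallelism. arXiv:1909.08053, 2019.
\bibitem[STGL26]{STGL26} Y.~Su, H.~Tang, Z.~Gong and Y.~Liu. Sparsity is combinatorial depth: Quantifying MoE expressivity via tropical geometry. arXiv:2602.03204, 2026.
\bibitem[Str65]{Str65} V.~Strassen. The existence of probability measures with given marginals. \emph{Ann. Math. Statist.}, 36, 1965.
\bibitem[Tal96]{Tal96} M.~Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.}, 6, 1996.
\bibitem[WGB26]{WGB26} H.~Wong, S.~Goel and E.~Boix-Adser\`a. MoRE: Scaling mixture of experts with hardware-aware low-rank routing. arXiv:2609.36301, 2026.
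\bibitem[YYXC26]{YYXC26} Z.~Yao, L.~Ye, Y.~Xu and Z.~Chen. ScaleWeave: Unified 2D scaling for large model training in scale-up domains. arXiv:2612.04762, 2026.
\end{thebibliography}

\end{document}
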